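# Impatient Bandits Without a Prior: Minimax Regret, up to Logarithmic Factors, for Convex Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that optimizes a long-term reward sees each user's outcomes only gradually. We ask what this progressive feedback is worth when no prior is available and item quality may change every day. The system knows only a convex set of possible laws for a user's reward and finite-valued outcomes. The actual laws are fixed in advance, and regret is measured against the best fixed item. For every such model, with $K\ge2$ items, $m\ge2$ users per day and $T$ days, we determine the minimax regret up to a factor $O(\log^7(KT))$. The answer is a sum of two explicit terms. The first is, up to logarithms, the regret of the stationary problem. The second is the price of drift, and it does not depend on $K$. The formula shows that a very noisy early signal and a very late reward can together give the no-delay rate, up to logarithms, although each alone is polynomially worse. Thompson sampling for the best fixed item can miss this gain even under the correct prior. We recover it by adding a momentum rule, and we obtain a prior-free policy, not necessarily an efficient one, by minimax duality.

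## 1 Introduction

The outcomes that matter to a digital platform often take months to measure. Zhang, Baldwin-McDonald, Ciosek, Maystre and Russo (2026) point out that the platform is far from ignorant during the wait, because each user's engagement arrives day by day. They call this *progressive feedback*, build a Thompson sampling algorithm around it, and report large gains in production. Their regret bound improves with a mutual information that they name the Value of Progressive Feedback.

Their analysis needs Gaussian outcomes, a correct prior, and users who are exchangeable over time. It also has no matching lower bound. So the basic question remains open: *given what we are willing to assume about how early behavior relates to long-term reward, how small can regret be?*

The question is most pressing when item quality drifts. In a stationary world, a delay of $d$ days is paid for once. Under arbitrary drift it multiplies the rate, turning $\sqrt T$ into $\sqrt{dT}$. An early signal seems unlikely to help unless a few days of it suffice to tell good items from bad ones, since older data may no longer apply. We show that much weaker signals suffice, and we identify how weak they may be.

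### 1.1 Contributions

Throughout, the outcome model is known and convex, outcomes take finitely many values, and the environment is fixed before play begins.

**A formula for the minimax regret.** Let $\omega_s(n,\alpha)$ be, roughly, the largest difference in long-term reward that $n$ users, each followed for $s$ days, cannot detect with advantage $\alpha$. Theorem 2 shows that the minimax regret against the best fixed item is, up to a factor $O(\log^7(KT))$,
$$
\max_{s\le T}\ s\,\omega_{s-1}\Big(\frac{ms}{K},\,1\Big)\;+\;\max_{s\le T}\ \sqrt{sT}\;\omega_{s-1}\Big(ms,\sqrt{\tfrac sT}\Big).
$$
The factor does not depend on the model, the number of outcomes, or $m$. No surrogate needs to be supplied, and the reward need never be observed. The first term alone governs the stationary problem (Theorem 1).

**Bias and noise have different prices.** Suppose the reward arrives after $d$ days and one binary signal arrives after one day. Bias $b$ in the signal costs $b\sqrt{dT}$. The cost of its noise is bounded independently of $T$, up to logarithms (Corollary 3). In one example, the signal alone and the reward alone each force regret $\Omega(T^{3/4})$, while together they allow $\tilde O(\sqrt T)$.

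**An algorithmic ingredient beyond posterior sampling.** In that example, Thompson sampling for the best fixed item has Bayesian regret $\Omega(T^{3/4})$ under a correctly specified prior (Proposition 4). Our algorithm pairs it with a momentum rule, which profits from the same trends that cause posterior sampling to lose.

## 2 Related Work

**Progressive feedback and surrogates.** The model originates with McDonald et al. (2023) and Zhang et al. (2026). The latter list regret analysis for general outcome models as an open direction. Their bound concerns one Gaussian prior and ours concerns the worst case over a model, so neither implies the other. Surrogate indices (Athey et al., 2019) predict the reward from early outcomes under a surrogacy assumption. Here the surrogates are derived from the model.

**Delays in nonstationary environments.** With one user per round and delay $d$, the optimal bandit regret is of order $\sqrt{KT}+\sqrt{dT\log K}$, when this is below $T$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). The closest work to ours is by Bar-On and Mansour (2024), who allow provisional observations of each reward. Their bound is $\tilde O(\sqrt{KT+\Lambda})$ for long enough horizons, where $\Lambda$ sums the errors of these observations over all rounds and ages. Noise counts as error in $\Lambda$, so a signal with noise of constant order gives no improvement over pure delay. Vernade et al. (2020), Esposito et al. (2023) and Baghi (2026) study intermediate states that link actions to delayed outcomes.

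**Moduli of continuity.** For linear functionals over convex models, two-point lower bounds are matched by linear estimators (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Lemma 1 is a version of this duality. Related quantities govern adversarial decision making with immediate feedback (Foster et al., 2022). Our second term involves tests with small advantage, a regime that Hellinger distance does not characterize (Pensia et al., 2024).

**Borrowed techniques.** Bounding minimax regret through a Bayesian policy follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019), who build on Russo and Van Roy (2016). Qin and Russo (2023) use inverse propensities to analyze Thompson sampling under delay. Block lower bounds go back to Weinberger and Ordentlich (2002). Our momentum rule is in the spirit of prediction without loss (Kapralov and Panigrahy, 2011), and it uses the complex products from McLeish's (1974) central limit theorem. Our way of holding an item resembles the shrinking dartboard of Geulen et al. (2010).

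**What is new here.** To our knowledge, this is the first characterization of regret under progressive feedback that covers all convex models with finite outcomes. The drift term is new, as is the cancellation between posterior sampling and momentum that attains it.

## 3 Problem Formulation

There are $K\ge2$ items, $T\ge1$ days, and $m\ge2$ new users each day. A user who receives an item generates a trajectory $Y=(Y^{(1)},\dots,Y^{(T)})\in\mathcal Y^T$ and a reward $R\in[0,1]$. A user served on day $t$ has revealed $Y^{(1)},\dots,Y^{(s)}$ by the start of day $t+s$. The reward is observed only insofar as it is encoded in $Y$.

For a law $P$ of $(Y,R)$, write $r(P)=\mathbb E_PR$. Let $P^{(s)}$ be the law of the first $s$ outcomes.

**Assumption 1 (Outcome model).** The set $\mathcal Y$ is finite, and the system knows a nonempty convex set $\mathcal M$ of laws of $(Y,R)$.

Convexity says that a blend of two possible audiences is a possible audience.

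### 3.1 Environments and Learning Objective

An *environment* $\nu$ is an array of laws $P_{t,a}\in\mathcal M$, fixed in advance. The potential outcomes of each day-$t$ user under item $a$ have law $P_{t,a}$, independently across users and items. The environment is *stationary* if $P_{t,a}$ does not depend on $t$.

A policy assigns items $A_u$ to the day's users $\mathcal U_t$, using what has been revealed and its own randomness. With $r_t(a)=r(P_{t,a})$, its regret is
$$
\max_a\sum_{t=1}^Tr_t(a)-\mathbb E\sum_{t=1}^T\frac1m\sum_{u\in\mathcal U_t}r_t(A_u).
$$
Let $A^*$ be the maximizing item, with ties broken by index. Let $\mathrm{Reg}^*$ be the minimax regret over all environments, and $\mathrm{Reg}^*_{\rm stat}$ the minimax regret over stationary ones.

### 3.2 Measuring Progressive Feedback

Let $\chi(x)=x^2$ for $|x|\le1$ and $\chi(x)=2|x|-1$ otherwise. For laws $P,Q$ on a finite set, put $P_0=(P+Q)/2$ and $\ell=(P-Q)/(P+Q)$. For $\alpha\in(0,1]$, define
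$$
H_\alpha(P,Q)=\mathbb E_{P_0}\,\chi(\ell/\alpha).
$$
At $\alpha=1$ this is within a constant factor of the squared Hellinger distance. For real $n>0$, define the modulus
$$
\omega_s(n,\alpha)=\sup\big\{r(P)-r(Q):\ P,Q\in\mathcal M,\ \ nH_\alpha(P^{(s)},Q^{(s)})\le1\big\}.
$$
The constraint limits the advantage of a test on $n$ users to order $\alpha$; inequality (3) below is the precise form we use. Our two complexity measures are
$$
C_{\rm stat}=\max_{1\le s\le T}s\,\omega_{s-1}\Big(\frac{ms}K,1\Big),\qquad
C_{\rm drift}=\max_{1\le s\le T}\sqrt{sT}\,\omega_{s-1}\Big(ms,\sqrt{\tfrac sT}\Big).
$$
Neither refers to a policy. We also write
$$
B=C_{\rm stat}+C_{\rm drift},\qquad L=\log_2(4KT)\ge3,\qquad D=12BL^2 .
$$
Let $\Delta=\sup_{P,Q\in\mathcal M}(r(P)-r(Q))$. The terms with $s=1$ give $C_{\rm stat}\ge\Delta$ and $B\ge\Delta\sqrt T$. If $\Delta=0$ all our bounds are trivial, so we assume $\Delta>0$.

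## 4 Algorithm Overview

### 4.1 Surrogates

Every bound on the modulus yields a surrogate for the reward.

**Lemma 1 (Surrogates).** Let $\varepsilon>0$ satisfy $\varepsilon\ge\omega_s(n,\alpha)$. There is a function $g$ of the first $s$ outcomes such that, for all $P,Q\in\mathcal M$,
$$
\big|r(P)-r(Q)-(\mathbb E_Pg-\mathbb E_Qg)\big|\le\varepsilon,\qquad |g|\le\frac{\varepsilon n}{\alpha},\qquad \mathbb E_Pg^2\le\frac{\varepsilon^2n}{\alpha^2}.
$$

We call $\varepsilon$ a bound on the *bias* of $g$. For each $1\le s\le T$, the lemma gives two functions of the first $s-1$ outcomes:
$$
G_s:\quad\text{bias}\le\frac Bs,\qquad |G_s|\le\frac{Bm}K,\qquad \mathbb E_PG_s^2\le\frac{B^2m}{Ks};\tag{1}
$$
$$
g_s:\quad\text{bias}\le\frac B{\sqrt{sT}},\qquad |g_s|\le Bm,\qquad \mathbb E_Pg_s^2\le\frac{B^2m}s.\tag{2}
$$
The algorithm uses $g_s$. The function $G_s$ appears in the analysis.

### 4.2 Thompson Sampling with Momentum

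Let $\kappa=\lceil\log_2T\rceil$ and $\bar T=2^\kappa$, so that $\kappa+1\le L$. For the analysis, extend the horizon to $\bar T$ with days on which all items share one law. These days add no regret.

The *dyadic intervals of level $k$* split $\{1,\dots,\bar T\}$ into consecutive blocks of length $2^k$. A *sibling pair* $(I,J)$ consists of the left and right halves of a dyadic interval. We write $I^-$ for the first day of $I$, and $I^+$ for the day after its last.

**Algorithm 1 (Thompson sampling with momentum).** The input is a prior over environments. Each day, $\lceil m/2\rceil$ users form the *sampling group* and $m'=\lfloor m/2\rfloor$ users form the *momentum group*.

1. Let $\mathcal F_t$ be the history of the sampling group alone at the start of day $t$. Give each user in this group an independent draw from
$$
p_t(a)=(1-\gamma)\,\mathbb P(A^*=a\mid\mathcal F_t)+\gamma/K,\qquad\gamma=1/(2T).
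$$
2. Before day 1, draw a level uniformly from $\{0,\dots,\kappa\}$. At the start of each interval $I$ of that level, draw $a\sim p_{I^-}$ and then $U$ uniformly from $[0,p_{I^-}(a)]$.
3. On day $t\in I$, let $q_t$ be the coordinatewise minimum of $p_{I^-},\dots,p_t$. The *challenger* is item $a$ if $U\le q_t(a)$. Otherwise it is the mixture of items proportional to $p_t-q_t$.
4. Serve the momentum group by Algorithm 2, with the challenger as option 1 and the mixture $p_t$ as option 2.

On average the challenger equals $p_t$, but it tends to stay on one item long enough for a trend to show.

**Algorithm 2 (Momentum rule).** Before day 1, draw $k$ and $j$ independently and uniformly from $\{0,\dots,\kappa\}$. Set $\lambda=2^{-j}/D$.

1. Each user independently gets a label $\sigma_u\in\{1,-1,0\}$, with probabilities $\frac14,\frac14,\frac12$. Label $1$ receives option 1 and label $-1$ receives option 2. Label $0$ receives option 1 with probability $(1+h_t)/2$, and option 2 otherwise.
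2. When a left sibling $I$ ends, compute the following product over this group's users in $I$, where $t_u$ is the day of user $u$:
$$
W_I=\prod_u(1+\mathrm i\lambda V_{u,I}),\qquad V_{u,I}=\frac4{m'}\,\sigma_u\,g_{I^+-t_u}(Y_u).
$$
3. Let $N$ be the interval of level $k$ that contains day $t$. The days of $N$ before $t$ split into left siblings of distinct lengths. Let $W_{N,t}$ be the product of their $W_I$, with the empty product equal to 1. Set $h_t=\frac12\operatorname{Im}W_{N,t}$, clipped to $[-1,1]$.

Each factor in $W_{N,t}$ is affine in one user's data. As a result, the mean of $W_{N,t}$ depends only on the means of the surrogates, and not on their noise.

## 5 Theoretical Guarantee

### 5.1 Warm-up: Stationary Environments

**Theorem 1 (Stationary regret).** Under Assumption 1,
$$
\tfrac1{32}\,C_{\rm stat}\le\mathrm{Reg}^*_{\rm stat}\le54L^2\,C_{\rm stat}.
$$

After $s$ days, a typical item has been shown to $ms/K$ users. A gap that these users cannot detect has been paid $s$ times. Successive elimination with the surrogates of Lemma 1 matches this cost.

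### 5.2 General Setting with Drift

**Theorem 2 (Minimax regret with progressive feedback).** There is a universal constant $C$ such that, under Assumption 1, for all $K,m\ge2$ and $T\ge1$,
$$
\tfrac1{288}\,(C_{\rm stat}+C_{\rm drift})\ \le\ \mathrm{Reg}^*\ \le\ CL^7\,(C_{\rm stat}+C_{\rm drift}).
$$
For every finitely supported prior over environments, the Bayesian regret of Algorithm 1 obeys the same upper bound.

Three features of the formula deserve comment.

- **Drift is a two-item problem.** The term $C_{\rm drift}$ does not involve $K$. Up to logarithms, the regret is the stationary regret with $K$ items plus the nonstationary regret with two.
- **Diffuse signals act as if pooled over the whole horizon.** If $|\ell|\le\sqrt{s/T}$, the constraint in $C_{\rm drift}$ reads $mT\,\mathbb E_{P_0}\ell^2\le1$. The sample size is $mT$ at every age, although the environment may change daily.
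- **Rare signals count for less.** If $|\ell|>\sqrt{s/T}$ wherever it is nonzero, the constraint is comparable to $m\sqrt{sT}\,\mathbb E_{P_0}|\ell|\le1$.

**Overview of Proof Approach.** Define
$$
\psi(x)=\min\{x^2/D,\ |x|\},\qquad Z_I(a)=\sum_{t\in I}\big(r_t(a)-\langle p_t,r_t\rangle\big),\qquad q_I(a)=\min_{t\in I}p_t(a).
$$
We measure the trends among the items in play by
$$
\Gamma=\sum_{I\text{ dyadic}}\ \sum_a\mathbb E\big[q_I(a)\,\psi(Z_I(a))\big].
$$
This quantity can be large, and we never bound it. Instead we show that the sampling group loses at most a small multiple of $\Gamma$, and that the momentum group earns it back.

**Lemma 2 (Cost of sampling).** For every $\delta\in(0,1]$,
$$
\mathbb E\sum_t\big(r_t(A^*)-\langle p_t,r_t\rangle\big)\le\delta\,\Gamma+60DL^2/\delta .
$$

**Lemma 3 (Profit from momentum).** Run Algorithm 2 on options whose laws are fixed sequences $P_t,Q_t\in\mathcal M$, equal after day $T$. Put $x_t=r(P_t)-r(Q_t)$ and $X_I=\sum_{t\in I}x_t$. Then
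$$
\sum_t\mathbb E[h_t]\,x_t\ \ge\ \frac1{20L^2}\sum_{I\text{ dyadic}}\psi(X_I)-2LB .
$$

Taking $\delta$ of order $L^{-3}$ cancels $\Gamma$.

## 6 Examples

Below, $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Proofs are in Appendix E.

### 6.1 How weak can a useful early signal be?

Let the reward $R\in\{0,1\}$ be revealed at age $d$. Let a signal $S\in\{-1,1\}$ be revealed at age 1, and let nothing else be revealed. For $\rho\in(0,1]$ and $b\in[0,1]$, let $\mathcal M$ contain all laws with
$$
\big|\mathbb E_PS/\rho-(2r(P)-1)\big|\le b .
$$
Thus $\rho$ is the strength of the signal and $b$ is its bias. This is a prior-free counterpart of the two-outcome example of Zhang et al. (2026).

**Corollary 3.** In this model, if $2\le d<T$ and $K\le mT$, then
$$
\mathrm{Reg}^*=\tilde\Theta\left(\sqrt T+\sqrt{\frac{KT}m}+b\sqrt{dT}
+\min\Big\{d,\frac1\rho\sqrt{\frac{Kd}m}\Big\}+\min\Big\{\sqrt{dT},\frac1\rho\sqrt{\frac dm}\Big\}\right).
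$$

For example, take $K=m=2$, $b=0$, $T=d^2$ with $d\ge3$ odd, and $\rho=T^{-1/4}/4$. Then $\mathrm{Reg}^*=\tilde\Theta(\sqrt T)$. If either $S$ or $R$ is withheld, the minimax regret is $\Omega(T^{3/4})$.

### 6.2 Is Thompson sampling enough?

By Thompson sampling we mean giving every user a draw from the posterior law of $A^*$, computed from all revealed data.

**Proposition 4.** In the model of Section 6.1, let $K=2$, $b=0$ and $md\rho^2\le1/8$, and let $T/d$ be an odd integer. There is a prior under which Thompson sampling has Bayesian regret at least $\sqrt{dT}/12$.

In the example above this is $T^{3/4}/12$. Algorithm 1 has regret $\tilde O(\sqrt T)$ under the same prior.

### 6.3 What if no surrogate is given?

Suppose each user stays for one more day with a personal probability $x\in[0,1]$, and otherwise leaves for good (Fader and Hardie, 2007). Let $Y^{(s)}$ indicate that the user is still active at age $s$. Let $R$ be the average of $Y^{(1)},\dots,Y^{(d)}$. The model allows every distribution of $x$.

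**Corollary 5.** In this model, if $4\le d\le T$ and $m$ is sufficiently large in terms of $K$, $T$ and $d$, then $\mathrm{Reg}^*=\tilde\Theta(d^{1/4}\sqrt T)$.

With a large enough audience, a $d$-day reward costs only as much as a pure delay of $\sqrt d$ days.

## 7 Discussion

For a known convex model with finite outcomes, two moduli determine the value of progressive feedback up to logarithmic factors. Under drift, the formula favors surrogates with very small bias, even when they are too noisy to rank items within the delay window.

The result has limits. The prior-free policy comes from the minimax theorem, and we do not show that it can be computed efficiently. We have not optimized the factor $L^7$. The laws $P_{t,a}$ range separately over $\mathcal M$, so the theorem does not capture the gain from learning an unknown relationship shared by all items and days. User contexts, and environments that react to the policy, are not covered.

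## Overview of Appendices

- Appendix A: Standard tools and proof of Lemma 1
- Appendix B: Lower bounds and proof of Theorem 1
- Appendix C: Proof of Lemma 2
- Appendix D: Proofs of Lemma 3 and Theorem 2
- Appendix E: Proofs for the examples

## Appendix A. Standard Tools and Proof of Lemma 1

**Minimax theorem** (Fan, 1953). Let $\Phi(x,z)$ be convex and continuous in $x$ on a compact convex subset of a Euclidean space, and affine in $z$ on a convex set. Then $\min_x\sup_z\Phi=\sup_z\min_x\Phi$.

**Freedman's inequality** (Freedman, 1975). Suppose a martingale starts at zero, has increments at most $c$ in absolute value, and has total conditional variance at most $v$. Then its final absolute value exceeds $\sqrt{2vx}+2cx/3$ with probability at most $2e^{-x}$.

**Proof of Lemma 1.** For $f:\mathcal Y^s\to[-1,1]$, put
$$
F(f;P,Q)=\frac{\mathbb E_Pf-\mathbb E_Qf}\alpha-\frac{\mathbb E_Pf^2+\mathbb E_Qf^2}2=\mathbb E_{P_0}\big[2f\ell/\alpha-f^2\big],
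$$
where $P_0$ and $\ell$ refer to $P^{(s)},Q^{(s)}$. Maximizing pointwise gives $\max_fF=H:=H_\alpha(P^{(s)},Q^{(s)})$. In particular, $H$ is jointly convex in $(P,Q)$.

If $nH\le1$, then $r(P)-r(Q)\le\varepsilon$. If $nH>1$, convexity shows that $P$ and $P+(Q-P)/(nH)$ satisfy the constraint in the modulus, so $r(P)-r(Q)\le\varepsilon nH$. In both cases $r(P)-r(Q)-\varepsilon nH\le\varepsilon$.

By the minimax theorem, a single $f$ therefore satisfies
$$
r(P)-r(Q)-\varepsilon nF(f;P,Q)\le\varepsilon\qquad\text{for all }P,Q\in\mathcal M .
$$
Let $g=\varepsilon nf/\alpha$. Dropping the quadratic terms, and then exchanging $P$ and $Q$, gives the bias bound. Taking $P=Q$ gives $\mathbb E_Pf^2\le1/n$. ∎

## Appendix B. Lower Bounds and Proof of Theorem 1

Fix $s$ and $P,Q\in\mathcal M$ with $\varepsilon=r(P)-r(Q)\ge0$. For $|\theta|\le1$, define
$$
P_\theta=\frac{P+Q}2+\theta\,\frac{P-Q}2\in\mathcal M .
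$$
Then $r(P_\theta)=r(P_0)+\theta\varepsilon/2$. Also $P_\theta^{(s-1)}=(1+\theta\ell)P_0^{(s-1)}$, where $\ell$ refers to $P^{(s-1)},Q^{(s-1)}$.

### B.1 The stationary lower bound

Suppose $\mathbb E_{P_0}\ell^2\le K/(ms)$, and take $\theta=1/4$. In environment $a$, item $a$ has law $P_\theta$ and the others have law $P_0$. In environment $0$, all items have law $P_0$. Let $N_a$ count the users who receive item $a$ in the first $s$ days.

Decisions on these days use at most $s-1$ outcomes per user, so we may reveal those outcomes immediately. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$
\mathrm{KL}\big(P_0^{(s-1)}\,\|\,P_\theta^{(s-1)}\big)\le\theta^2K/(ms).
$$
The chain rule, Pinsker's inequality and Jensen's inequality give
$$
\frac1K\sum_a\frac{\mathbb E_aN_a}{ms}\le\frac1K+\frac1K\sum_a\sqrt{\frac{\theta^2K\,\mathbb E_0N_a}{2ms}}\le\frac12+\frac\theta{\sqrt2}\le\frac34 .
$$
The gap is $\varepsilon/8$, and later days have nonnegative regret. So some environment has regret at least $s\varepsilon/32$. Taking suprema gives $\mathrm{Reg}^*\ge\mathrm{Reg}^*_{\rm stat}\ge C_{\rm stat}/32$.

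### B.2 The drift lower bound

Let $n=ms$ and $\alpha=\sqrt{s/T}$, and suppose $nH_\alpha(P^{(s-1)},Q^{(s-1)})\le1$. Let $\mu_\theta$ be the $n$-fold product of $P_\theta^{(s-1)}$. We claim that
$$
\mathrm{TV}(\mu_\theta,\mu_{-\theta})\le4\theta\alpha\qquad(0\le\theta\le1/2).\tag{3}
$$
The derivative of $\mu_v$ in $v$ is $\mu_v$ times a sum of $n$ independent centered scores $\ell/(1+v\ell)$. Split each score according to whether $|\ell|\le\alpha$, and center both parts. For $|v|\le1/2$:

- the sum of the small parts has variance at most $2n\,\mathbb E_{P_0}[\ell^2;|\ell|\le\alpha]\le2\alpha^2$;
- the sum of the large parts has mean absolute value at most $2n\,\mathbb E_{P_0}[|\ell|;|\ell|>\alpha]\le2\alpha$.

So the derivative has $\ell_1$ norm at most $4\alpha$. Integrating over $[-\theta,\theta]$ and halving proves (3).

Take $\theta=1/16$. Form $\lfloor T/s\rfloor\ge T/(2s)$ consecutive blocks of $s$ days, with independent uniform signs $\xi_j$. Item 1 has law $P_{\theta\xi_j}$ in block $j$. All other laws are $P_0$. We measure rewards relative to $r(P_0)$.

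A sum of $k$ independent signs has mean absolute value at least $\sqrt{k/2}$, by Khintchine's inequality. Hence the best item earns in expectation
$$
\frac{\theta\varepsilon}2\,s\,\mathbb E\Big(\sum_j\xi_j\Big)_+\ge\frac{\theta\varepsilon}2\cdot\frac{\sqrt{sT}}4 .
$$
Let $f_t$ be the fraction of users given item 1 on a day $t$ of block $j$. It is a function of the first $s-1$ potential outcomes of the block's $n$ users under item 1, and of variables independent of these outcomes and of $\xi_j$. By (3), $\mathbb E[\xi_jf_t]\le2\theta\alpha$. So the policy earns at most $(\theta\varepsilon/2)\sqrt{sT}/8$.

The average regret is therefore at least $\varepsilon\sqrt{sT}/256$, which gives $\mathrm{Reg}^*\ge C_{\rm drift}/256$. With B.1, this proves the lower bound of Theorem 2.

### B.3 The stationary upper bound

In this subsection only, construct the functions (1) with $B=C_{\rm stat}$. Give each user a uniform draw from the set $\mathcal S_t$ of surviving items. For $s=1,2,4,\dots$, at the start of day $2s$, compute for each surviving item
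$$
\hat\mu_a=\frac1{ms}\sum_{t\le s}\sum_{u\in\mathcal U_t}|\mathcal S_t|\,\mathbf 1\{A_u=a\}\,G_s(Y_u).
$$
Remove the items whose estimate is more than $13LB/s$ below the largest.

Reveal whole trajectories one user at a time, and set an item's summands to zero after its removal. Each summand is at most $B/s$ in absolute value, and the conditional variances total at most $B^2/s^2$. By Freedman's inequality with $x=3L$, all computed estimates satisfy
$$
|\hat\mu_a-\mathbb E_{P_{1,a}}G_s|\le6LB/s,
$$
except with probability $2KLe^{-3L}\le1/T$.

On this event, estimated differences are within $13LB/s$ of the true reward differences. So the best item survives, and all survivors have gap at most $26LB/s$. Days $2s,\dots,4s-1$ then cost at most $52LB$, and there are at most $L$ such phases. Day 1 and the failure event each cost at most $\Delta\le B$. This proves Theorem 1. ∎

## Appendix C. Proof of Lemma 2

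Let $\mathcal F_{\bar T+1}$ also contain $\nu$, and define $p_{\bar T+1}$ by the same formula as $p_t$. Then $(p_t)$ is a martingale with $p_t(a)\ge2^{1-L}$.

**Step 1: a dyadic decomposition.** Put $z_t(a)=r_t(a)-\langle p_t,r_t\rangle$. The quantity to be bounded is at most $\Delta/2$ plus the expectation of
$$
\sum_t\langle p_{\bar T+1}-p_t,z_t\rangle=\sum_t\langle p_{t+1}-p_t,z_t\rangle+\sum_{(I,J)}\langle p_{J^+}-p_{J^-},Z_I\rangle.\tag{4}
$$
The identity holds because any two days $t<\tau$ lie in $I$ and $J$, respectively, for exactly one sibling pair.

By the martingale property, $\sum_t\mathbb E\,\mathrm{KL}(p_{t+1}\|p_t)$ equals the expected decrease in entropy, which is at most $\ln K$. By Pinsker and Cauchy–Schwarz, the first sum on the right of (4) has expectation at most $\Delta\sqrt{2T\ln K}\le B\sqrt{2L}$.

**Step 2: large trends are known in time.** For a left sibling $I$, sum over the sampling group's users in $I$ to form
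$$
\hat Z_I(a)=\frac1{\lceil m/2\rceil}\sum_u\Big(\frac{\mathbf 1\{A_u=a\}}{p_{t_u}(a)}-1\Big)G_{I^+-t_u}(Y_u).
$$
This is $\mathcal F_{J^-}$-measurable, since $I^+=J^-$. Condition on $\nu$ and reveal whole trajectories one user at a time, so that $p_{t_u}$ is predictable. By (1), the conditional means of the summands add up to $Z_I(a)$, with error at most $\sum_{s\le T}B/s\le BL$.

Fix an integer $0\le j\le L-1$ and put $w=2^{j+1}/K$. Keep only the summands with $p_{t_u}(a)>2^{-j-1}$. By (1), they are at most $4Bw$ in absolute value after centering, and their conditional variances total at most $2B^2Lw$. Freedman's inequality with $x=3L$ bounds their centered sum by $BL(\sqrt{12w}+8w)$.

Take a union bound over $j$, and use the value with $2^{-j-1}<q_I(a)\le2^{-j}$. Except with probability $2Le^{-3L}\le(KT)^{-3}$,
$$
|\hat Z_I(a)-Z_I(a)|\le BL(3+10w)\le D_I(a):=D\Big(1+\frac1{Kq_I(a)}\Big).\tag{5}
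$$

Let $\tilde Z_I(a)$ be the point of $[\hat Z_I(a)-D_I(a),\,\hat Z_I(a)+D_I(a)]$ nearest to zero, clipped to $[-T\Delta,T\Delta]$. When (5) holds, it lies between $0$ and $Z_I(a)$, and
$$
|Z_I(a)-\tilde Z_I(a)|\le e_I(a):=\min\{|Z_I(a)|,\,2D_I(a)\}.
$$
Since $\tilde Z_I$ is $\mathcal F_{J^-}$-measurable, subtracting it from $Z_I$ does not change the expectation of (4). Failures of (5) contribute at most $2T\cdot K\cdot2T\Delta\,(KT)^{-3}\le\Delta$. It remains to bound
$$
\sum_{(I,J)}\sum_a\mathbb E\big[\,|p_{J^+}(a)-p_{J^-}(a)|\;e_I(a)\big].\tag{6}
$$
We treat one level at a time. Abbreviate $p=p_{J^-}(a)$, $q=q_I(a)$ and $y=p_{J^+}(a)/p-1$.

**Step 3: terms with $p>4q$.** We have $\mathbb E[|y|\mid\mathcal F_{J^-}]\le2$. So such a term contributes at most $4\,\mathbb E[pD_I(a);\,p>4q]$.

Fix $\theta=2^{-j}$, and let $M_t=(p_t(a)-\theta)_+$, which is a submartingale. Let $\tau$ be the first day of $I$ with $p_\tau(a)\le\theta$, or $I^+$ if there is none. If $\theta/2<q\le\theta$ and $p>4q$, then $M_\tau=0$ and $p\le2M_{I^+}$. Also, $M_{I^+}-M_\tau$ is always nonnegative. Optional stopping gives
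$$
\mathbb E[p;\ \theta/2<q\le\theta,\ p>4q]\le2\,\mathbb E[M_{I^+}-M_\tau]\le2\,\mathbb E[M_{I^+}-M_{I^-}].
$$
Summed over the disjoint intervals of one level, this is at most $2(\mathbb EM_{\bar T+1}-M_1)\le2\min\{p_1(a),\theta\}$. These terms therefore contribute at most
$$
8D\sum_j\sum_a\Big(1+\frac{2^{j+1}}K\Big)\min\{p_1(a),2^{-j}\}\le24DL
$$
per level.

**Step 4: terms with $p\le4q$.** We omit the argument $a$. If $|y|\le1$, then
$$
|y|\,e_I\le\frac{\delta e_I^2}{8D_I}+\frac{2D_Iy^2}\delta .
$$
If $|y|>1$, then $|y|e_I\le2D_I|y|$. Moreover $e_I^2/D_I\le2\psi(Z_I)$ and $pD_I\le4D(p+1/K)$. In both cases,
$$
p\,|y|\,e_I\le\delta\,q\,\psi(Z_I)+\frac{8D}\delta\Big(p+\frac1K\Big)\min\{y^2,|y|\}.\tag{7}
$$

Consider $\Phi_t=\sum_a(p_t(a)-1/K)\ln p_t(a)$. This is a convex function of $p_t$ with values in $[0,L]$. By the martingale property,
$$
\mathbb E[\Phi_{J^+}-\Phi_{J^-}]=\sum_a\mathbb E\Big[p\big((1+y)\ln(1+y)-y\big)+\frac{y-\ln(1+y)}K\Big].
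$$
Both functions of $y$ on the right are at least $\frac14\min\{y^2,|y|\}$. So the last term of (7) contributes at most $32DL/\delta$ per level.

There are at most $L$ levels, so (6) is at most $\delta\Gamma+56DL^2/\delta$. The remaining terms total $\frac32\Delta+B\sqrt{2L}\le4DL^2$. ∎

## Appendix D. The Momentum Rule and the Main Theorem

### D.1 Proof of Lemma 3

Fix $\lambda$, and note that $\lambda B\le1/(12L^2)\le1/108$. Users with label $0$ have $V_{u,I}=0$, and the other users' options do not depend on $h_t$. So the variables $V_{u,I}$ are independent across users, and their laws do not depend on $k$.

**Step 1: clipping is negligible.** By (2) and $m'\ge m/3$,
$$
|V_{u,I}|\le12B,\qquad\sum_u\mathbb EV_{u,I}^2\le\sum_{s\le T}\frac{24B^2}s\le24B^2L .
$$
The product $W_{N,t}$ involves at most $L$ disjoint intervals. Using $e^x\le1+2x$ on $[0,1]$,
$$
\mathbb E|W_{N,t}|^{2L}\le\mathbb E\exp\Big(L\lambda^2\sum V_{u,I}^2\Big)\le\exp(48L^3\lambda^2B^2)\le2 .
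$$
Since $(x-2)_+\le2(x/2)^{2L}$ for $x\ge0$, we get $\mathbb E(|W_{N,t}|-2)_+\le T^{-2}$. Clipping therefore changes $\sum_t\mathbb E[h_t]x_t$ by at most $B$.

**Step 2: the mean of one factor.** Let $v_u=\mathbb EV_{u,I}$. For a user of day $t$, with $s=I^+-t$, we have $m'v_u=\mathbb E_{P_t}g_s-\mathbb E_{Q_t}g_s$. This is within $B/\sqrt{sT}$ of $x_t$, and $|x_t|\le B/\sqrt T$. Put $\beta_I=\lambda B\sqrt{|I|/T}$. Then
$$
\Big|\lambda\sum_uv_u-\lambda X_I\Big|\le2\beta_I,\qquad\lambda^2\sum_uv_u^2\le4\beta_I^2 .
$$
Independence and the bound $|1+\mathrm ix-e^{\mathrm ix}|\le x^2/2$ show that $w_I:=\mathbb EW_I$ satisfies
$$
|w_I-e^{\mathrm i\lambda X_I}|\le2\beta_I+e^{2\beta_I^2}-1\le3\beta_I.\tag{8}
$$
Left siblings have length at most $T$. So any product of the $|w_I|$ over intervals of distinct lengths is at most $\exp(11\lambda B)\le2$.

**Step 3: a recursion for the profit.** For every dyadic interval $N$, put
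$$
S_N=\sum_{t\in N}x_t\,\mathbb EW_{N,t},\qquad E_N=\mathrm i\lambda S_N-(e^{\mathrm i\lambda X_N}-1),\qquad c_N=1-\cos(\lambda X_N).
$$
Taking real parts gives $\lambda\operatorname{Im}S_N\ge c_N-|E_N|$.

For a single day, $|E_{\{t\}}|\le\lambda^2x_t^2/2$. If $N$ has halves $(I,J)$, then $S_N=S_I+w_IS_J$, and hence
$$
E_N=E_I+w_IE_J+(w_I-e^{\mathrm i\lambda X_I})(e^{\mathrm i\lambda X_J}-1).
$$
Unroll this recursion, using (8), the product bound, and $|e^{\mathrm i\lambda X_J}-1|^2=2c_J$:
$$
|E_N|\le\lambda^2\sum_{t\in N}x_t^2+\sum_{(I,J)\subset N}6\beta_I\sqrt{2c_J}
\le\lambda^2\sum_{t\in N}x_t^2+\sum_{(I,J)\subset N}\Big(\frac{c_J}{2L}+36L\beta_I^2\Big).
$$
Each day and each sibling pair lies in at most $L$ intervals $N$. Also $\sum_tx_t^2\le B^2$ and $\sum_{(I,J)}\beta_I^2\le L\lambda^2B^2$. Summing over all $N$ gives
$$
\sum_N\operatorname{Im}S_N\ge\frac1{2\lambda}\sum_Nc_N-37L^3\lambda B^2 .
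$$
The last term is at most $37LB/12$ in size. Averaging over $k$ and restoring the clipping, we obtain for fixed $\lambda$
$$
\sum_t\mathbb E[h_t]\,x_t\ge\frac{1}{2(\kappa+1)}\sum_N\operatorname{Im}S_N-B\ge\frac1{4L}\sum_N\frac{c_N}\lambda-2LB.\tag{9}
$$

**Step 4: averaging over frequencies.** We use $1-\cos x\ge\frac25x^2$ for $|x|\le1$. If $|X_N|\le D$, the choice $j=0$ gives $c_N/\lambda\ge\frac25X_N^2/D$. Otherwise $D<|X_N|\le T\Delta\le2^\kappa D$. Some $j$ then gives $\frac12<\lambda|X_N|\le1$, and so $c_N/\lambda\ge|X_N|/5$.

Each $j$ has probability at least $1/L$, and $c_N\ge0$ always. So the average of $c_N/\lambda$ is at least $\psi(X_N)/(5L)$. Substituting in (9) proves the lemma. ∎

### D.2 Completing the proof of Theorem 2

Condition on $\nu$ and on the entire run of the sampling group. That run uses no data from the momentum group, so this conditioning only fixes the sequences $(p_t)$ and $(P_{t,a})$.

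On day $t$, the challenger still holds its original item $a$ with probability $q_t(a)$. It has switched to the residual mixture with probability $\|p_t-q_t\|_1$. Its average is therefore $p_t$. Given that the level of $I$ is drawn, the challenger holds $a$ throughout $I$ with probability $q_I(a)$, and in that case $X_I=Z_I(a)$.

Now condition also on the challenger's randomness. By convexity, both options become fixed sequences of laws in $\mathcal M$. A momentum user on day $t$ has expected reward
$$
\frac{r(P_t)+r(Q_t)}2+\frac{\mathbb E[h_t]\,x_t}4 .
$$
The first term averages to $\langle p_t,r_t\rangle$. For the second, apply Lemma 3 and remove all conditioning. Each level is drawn with probability at least $1/L$, so
$$
\mathbb E\sum_th_tx_t\ge\frac\Gamma{20L^3}-2LB .
$$
Since $1/3\le m'/m\le1/2$, Lemma 2 bounds the Bayesian regret of Algorithm 1 by
$$
\delta\Gamma+\frac{60DL^2}\delta-\frac\Gamma{240L^3}+LB .
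$$
Take $\delta=1/(240L^3)$. With $D=12BL^2$, the result is at most $CL^7B$.

Finally, there are finitely many deterministic policies. Bayesian regret is bilinear in a mixture of these policies and a finitely supported prior. By the minimax theorem, one mixture has regret at most $CL^7B$ in every environment. The lower bound was proved in Appendix B. ∎

## Appendix E. Proofs for the Examples

Put $\eta=\alpha/\sqrt n$. Thus $\eta=\sqrt{K/(ms)}$ in $C_{\rm stat}$, and $\eta=1/\sqrt{mT}$ in $C_{\rm drift}$. In both cases,
$$
nH_\alpha\le1\ \Longrightarrow\ \mathrm{TV}=\mathbb E_{P_0}|\ell|\le2\eta,
\qquad\qquad
\max|\ell|\le\eta\ \Longrightarrow\ nH_\alpha\le1.\tag{10}
$$
For the first implication, use $\mathbb E_{P_0}|\ell|\le\sqrt{H_1}$ when $\alpha=1$, and $\mathbb E_{P_0}|\ell|\le\alpha(\sqrt{H_\alpha}+H_\alpha)$ when $n\ge1$. The second follows from $\chi(x)\le x^2$.

**Proof of Corollary 3.** At age 0 the modulus is 1.

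At ages $1,\dots,d-1$, (10) bounds it by $\min\{1,b+2\eta/\rho\}$. For a matching pair, let $x=\min\{1,\eta/\rho\}$, and take $\mathbb ES=\pm\rho x$ and $2r-1=\pm\min\{1,x+b\}$.

At ages $d$ and above, (10) bounds it by $\min\{1,2\eta\}$. For a matching pair, take $2r-1=\pm\min\{1,\eta\}$, and draw $S$ with $\mathbb E[S\mid R]=\rho(2R-1)$.

Maximizing over $s$ gives, up to universal constants,
$$
C_{\rm stat}\asymp1+\min\Big\{d,\ bd+\frac1\rho\sqrt{\frac{Kd}m}\Big\}+\sqrt{\frac{KT}m},\qquad
C_{\rm drift}\asymp\sqrt T+\min\Big\{\sqrt{dT},\ b\sqrt{dT}+\frac1\rho\sqrt{\frac dm}\Big\}.
$$
Theorem 2 gives the formula.

If $R$ is withheld, the middle case applies at all positive ages, so $C_{\rm stat}\ge\min\{T,\rho^{-1}\sqrt{KT/m}\}$. If $S$ is withheld, the modulus is 1 below age $d$, so $C_{\rm drift}\ge\sqrt{dT}$. These give the two $\Omega(T^{3/4})$ claims. ∎

**Proof of Proposition 4.** Form $T/d$ blocks of $d$ days, with independent uniform signs $\xi_j$. In block $j$, item 1 has $R=(1+\xi_j)/2$ and $\mathbb ES=\rho\xi_j$. Item 2 has a fixed law with mean reward $1/2$.

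Fix a day $t$ in block $j$, and let $\Sigma$ be the sum of the other signs, which is even. Then
$$
\mathbf 1\{A^*=1\}=\mathbf 1\{\Sigma>0\}+\mathbf 1\{\Sigma=0\}\,\frac{1+\xi_j}2 .
$$
The likelihood factors over blocks, so the signs are independent under the posterior. With subscript $t$ denoting posterior moments, the expected regret on day $t$ is
$$
\tfrac12\,\mathbb E\operatorname{Cov}_t(\mathbf 1\{A^*=1\},\xi_j)=\tfrac14\,\mathbb E\big[\mathbf 1\{\Sigma=0\}\operatorname{Var}_t(\xi_j)\big].
$$

No reward from block $j$ is visible yet. Draw in advance a list of $md$ signals, to be assigned in order to the users of item 1 in this block. Let $M_n$ be the posterior mean of $\xi_j$ given the first $n$ of them. Then $\operatorname{Var}_t(\xi_j)\ge1-\max_nM_n^2$, and this lower bound is independent of $\Sigma$.

Let $\mu_\pm$ be the two possible laws of the list. Then
$$
\mathbb EM_{md}^2=\frac12\sum\frac{(\mu_+-\mu_-)^2}{\mu_++\mu_-}\le\sum(\sqrt{\mu_+}-\sqrt{\mu_-})^2=2\big(1-(1-\rho^2)^{md/2}\big)\le md\rho^2 .
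$$
Doob's inequality gives $\mathbb E\max_nM_n^2\le1/2$. The central binomial bound gives $\mathbb P(\Sigma=0)\ge\sqrt{d/(2T)}$. Summing over days, the regret is at least $\sqrt{dT}/(8\sqrt2)\ge\sqrt{dT}/12$. ∎

**Proof of Corollary 5.** Let $w(s)$ be the largest reward gap between two laws in $\mathcal M$ with $P^{(s)}=Q^{(s)}$. The pairs $(P^{(s)},r(P))$ form a compact set. So by (10), each modulus at age $s$ converges to $w(s)$ as $m\to\infty$. For large $m$, therefore, $B\asymp\max_s\sqrt{sT}\,w(s-1)$.

Two laws agree up to age $s$ exactly when their distributions of $x$ share the first $s$ moments. By Hahn–Banach duality, $w(s)$ is twice the best uniform error in approximating $f(x)=d^{-1}\sum_{j=1}^dx^j$ on $[0,1]$ by a polynomial of degree at most $s$.

Each $x^j$ has such an approximation with error at most $2e^{-s^2/(2j)}$ (Sachdeva and Vishnoi, 2014). Hence $w(s)\le4e^{-s^2/(2d)}$, and $B=O(d^{1/4}\sqrt T)$.

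Conversely, $f(1)=1$ and $f(1-4/d)\le1/4$. A polynomial within $1/8$ of $f$ thus has slope at least $d/8$ somewhere, and it stays within $5/8$ of $1/2$. Markov's polynomial inequality bounds its slope on $[0,1]$ by $2s^2\cdot\frac58$, which forces $s^2\ge d/10$. So $w(s)\ge1/4$ for $s<\sqrt{d/10}$, and $B=\Omega(d^{1/4}\sqrt T)$. Theorem 2 completes the proof. ∎
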